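# Pass Complexity of Solving Decision Trees with Skew-Symmetric Bilinear Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many times a decision tree must be read to solve it with a Skew-Symmetric Bilinear (SSB) utility function and little memory. The utility function is fixed, on a finite set of outcomes. The trees are binary and read in depth-first order. They have at most $n$ nodes, depth at most $\log^2 n$, and path probabilities with a common denominator at most $n$. One pass is enough for Expected Utility (EU). We prove that for every other SSB function, any randomized algorithm with polylogarithmic memory needs $\Omega(\log n/\log\log n)$ passes, even to find the first move of a $1/n$-optimal plan. The bound is unconditional, and it is tight for rational utilities when randomized plans are allowed. For Weighted EU it is attained by Dinkelbach's method, which is therefore optimal in this setting up to a constant factor.

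## 1 INTRODUCTION

A decision tree describes a sequential decision problem under risk, in which each plan induces a lottery over outcomes. If lotteries are compared by Expected Utility (EU), the tree is solved by *rolling back*: one depth-first traversal, keeping a few numbers per level. The tree can thus be generated on the fly and need never be stored. Many observed preferences, however, fall outside EU.

**Example 1 (Allais' paradox).** Most subjects take a sure gain of 3000 over a 0.8 chance of 4000. They reverse this choice when both chances of winning are divided by four (Kahneman and Tversky, 1979). The best choice in a subtree then depends on the rest of the tree.

**Example 2 (Gardner's dice).** A player may prefer one die to another when it is more likely to roll higher than lower. This preference has cycles (Gardner, 1970).

The Skew-Symmetric Bilinear (SSB) model covers both examples, and its special case Weighted Expected Utility (WEU) covers the first. Gilbert and Spanjaard (2017) proved that optimal randomized SSB plans and optimal deterministic WEU plans can be found in polynomial time. For WEU they adapt the methods of Megiddo (1979) and Dinkelbach (1967), which both roll the tree back repeatedly. They bound the number of roll-backs linearly for the first method, and observe that the second is faster in their experiments, on trees of up to 80 million nodes.

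We ask how far these results can be improved. Can some model other than EU be solved in a constant number of traversals? Can one beat Dinkelbach's method by carrying richer information through the tree than expected utilities?

For algorithms with polylogarithmic memory, on the trees of Table 1, both answers are negative in the worst case (the second up to a constant factor). The lower bound holds for every SSB function that is not EU, uses three outcomes, and places no restriction on what the algorithm computes.

| Criterion | Number of passes | Where |
|---|---|---|
| EU | $1$ | rolling back |
| WEU, not EU | $\Theta(\log n/\log\log n)$, attained by Dinkelbach's method | Corollary 1, Proposition 1 |
| SSB, not EU (randomized plans) | $\Theta(\log n/\log\log n)$ | Corollary 1, Theorem 2 |
| WEU, at most one decision on each path | $O(\sqrt{\log n/\log\log n})$ | Proposition 2 |

*Table 1: Passes needed for accuracy $1/n$ with $\log^C n$ bits of memory, for a large constant $C$. The utility function is fixed and rational, on a finite outcome set. Trees are binary, with at most $n$ nodes, depth at most $\log^2 n$ and denominator at most $n$.*

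The last row shows that the difficulty comes from the nesting of decisions. Optimizing a ratio over independent binary choices is strictly easier.

## 2 RELATED WORKS

**Planning with SSB utility.** The SSB model is due to Fishburn (1982) and WEU to Chew (1983). Gilbert et al. (2015) solve finite horizon Markov decision processes with SSB utility by repeated best responses. Besides the results above, Gilbert and Spanjaard (2017) prove that finding an optimal deterministic SSB plan in a tree is NP-hard. Our lower bound applies to the cases that they show to be tractable.

**Fractional programming.** Radzik (1992, 1998) analyzed Dinkelbach's method, and Dadush et al. (2020) an accelerated variant. Proposition 1 is a standard consequence of Radzik's inequality, included for completeness. Minimax lower bounds are known for deterministic algorithms that access a fractional program only through an oracle for the parametric subproblem (arXiv:2612.46638). Oracle bounds do not constrain an algorithm that sees the whole instance at each pass.

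**Multi-pass streaming.** Trade-offs between passes and memory are known for selection (Munro and Paterson, 1980) and for linear programming in low dimension (Chan and Chen, 2007). The closest result is that of Assadi, Karpov and Zhang (2019): linear programming in two variables with $n$ constraints needs $\Omega(n^{1/2r})$ space in $r$ passes. Their problem is hard on an explicit list, whereas the best WEU lottery in an explicit list is found in one pass.

Our proof uses round elimination (Miltersen et al., 1998), in the form of the pass elimination of Guha and McGregor (2008). We apply it to a variant of tree pointer jumping (Chakrabarti, Cormode and McGregor, 2008). The new ingredient is this variant, in which each pointer is hidden in a table, together with its encoding by nested decisions at the same cost in accuracy at every level.

## 3 SSB AND WEU MODELS

Let $\mathcal X$ be a finite set of outcomes. An SSB function is a map $\varphi:\mathcal X^2\to\mathbb R$ with $\varphi(x,y)=-\varphi(y,x)$, extended bilinearly to $\mathbb R^{\mathcal X}$. Lottery $p$ is preferred to lottery $q$ when $\varphi(p,q)>0$.

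The function is *WEU* if $\varphi(p,q)=u(p)w(q)-u(q)w(p)$ for linear $u,w$ with $w>0$ on lotteries. Lotteries are then ranked by their *value* $u/w$. It is *EU* if one can take $w=1$.

Throughout, $\varphi$ is fixed and constants may depend on it. We write $\log$ for $\log_2$. Our first lemma finds the same WEU model inside every SSB function that is not EU.

**Lemma 1.** *If $\varphi$ is not EU, there are three outcomes, a number $\eta\in(0,1/2]$, and an affine map $L$ from $[-\eta,\eta]^2$ to lotteries with full support on these outcomes, such that*
$$\varphi\big(L(a,b),L(a',b')\big)=a(1-b')-a'(1-b).\tag{1}$$

*Proof.* Consider the sum $\sigma=\varphi(x_1,x_2)+\varphi(x_2,x_3)+\varphi(x_3,x_1)$. If it vanished for all triples, $\varphi$ would be EU with $u=\varphi(\cdot,x_3)$ for any fixed $x_3$. So choose a triple with $\sigma\ne0$ and work in the corresponding $\mathbb R^3$. The vector
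$$o=\big(\varphi(x_2,x_3),\ \varphi(x_3,x_1),\ \varphi(x_1,x_2)\big)/\sigma$$
has coordinate sum 1, and $\varphi(\cdot,o)=0$ on $\mathbb R^3$.

Since $\varphi$ is not zero on $\mathbb R^3$, there are lotteries $p,q$ there, with $p$ of full support, such that $\varphi(q,p)\neq0$. Then $e=(q-p)/\varphi(q,p)$ has coordinate sum 0, and $\varphi(e,p)=1$. Put $L(a,b)=(1-b)p+bo+ae$. This is a lottery of full support for small $|a|,|b|$, and bilinearity gives (1). ∎

**Example 3 (Examples 1 and 2 cont'd).** On the outcomes $0,3000,4000$, take $u=(0,5,12)$ and $w=(2,1,2)$. The first two lotteries of Example 1 have values $5>4.8$, and their diluted versions have values $5/7<1.2$. Here $\sigma=12$. For dice, $\varphi(x,y)=\operatorname{sign}(x-y)$, and any three distinct faces give $\sigma=\pm1$.

## 4 DECISION TREES AND PASSES

A tree has decision nodes, chance nodes and terminal nodes. Decision and chance nodes have two successors, chance edges carry positive probabilities, and terminal nodes carry outcomes.

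The *path probability* of a node is the product of the probabilities on its path from the root. A tree has *denominator* $Q\in\mathbb N$ if all path probabilities are multiples of $1/Q$. We write $\mathcal T(n,d)$ for the trees with at most $n$ nodes, depth at most $d$ and denominator at most $n$.

A deterministic strategy (or plan) selects a successor at each decision node it reaches. A randomized strategy is a mixture of deterministic ones, which in a tree is equivalent to randomizing at the nodes. A strategy $\delta$ induces a lottery $p_\delta$, and its *regret* is
$$\max_{\delta'}\varphi(p_{\delta'},p_\delta).$$
It is *$\varepsilon$-optimal* if its regret is at most $\varepsilon$. Problems (R) and (D) of Gilbert and Spanjaard ask for a randomized, respectively deterministic, strategy of least regret. The optimum of (R) is 0 by the minimax theorem.

In one *pass*, an algorithm reads the nodes in preorder, each with its type and its probabilities or outcome. It has memory $S$ if it retains at most $S$ bits from one node to the next, and from one pass to the next. For the lower bound, computation time and random bits are free.

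We also ask for very little output in the lower bound. When the root is a decision node, the *first move* of a strategy is the distribution of its choice there. An algorithm *reaches accuracy $\varepsilon$* on a family of trees if, on each of them, it outputs the first move of some $\varepsilon$-optimal strategy with probability at least $2/3$.

Rolling back a tree of $\mathcal T(n,d)$, for a utility function with $O(\log n)$-bit values, takes one pass and $O(d\log n)$ bits. It yields the lottery and the first move of an EU-optimal strategy. With ties broken to the left, the utility function itself describes this strategy. Our algorithms return strategies in this form, or mixtures of them.

## 5 A LOWER BOUND FOR THE SSB CRITERION

**Theorem 1.** *Let $\varphi$ be an SSB function that is not EU. There are constants $c,S_0$ with the following property. Let $m\ge2$, $r\ge1$ and $S\ge\max(m,r,S_0)$ be integers, and put $k_0=r\log S/\log m$. Then there are $\varepsilon\ge S^{-ck_0}$ and a family of trees on which no algorithm with $r$ passes and memory $S$ reaches accuracy $\varepsilon$.*

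*These trees have three outcomes, at most $S^{cr}$ nodes, depth at most $cmk_0$, and denominator at most $S^{ck_0}$. Each has a deterministic $\varepsilon$-optimal strategy.*

**Corollary 1.** *Let $\varphi$ not be EU, fix $\alpha\in(0,1]$, and let $\log n\le S\le n$. Reaching accuracy $1/n$ with memory $S$ requires*

*i) $\Omega(\log n/\log S)$ passes on $\mathcal T(n,S^\alpha\log n)$;*

*ii) $\Omega(\log n/\log^2 S)$ passes on $\mathcal T(n,\log n)$.*

*The same bounds hold for finding the first move of an exact solution of (D).*

*Proof.* For i), take $m=\lceil S^\alpha\rceil$ and $r=\lfloor c'\log n/\log S\rfloor$, so that $k_0\le r/\alpha$. For ii), take $m=2$ and $r=\lfloor c'\log n/\log^2S\rfloor$. There is nothing to prove if $r=0$. For a small constant $c'>0$ and large $n$, the trees of Theorem 1 lie in the stated class and $\varepsilon\ge1/n$. Every solution of (D) on these trees is $\varepsilon$-optimal. ∎

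Taking $S=\log^Cn$ and $\alpha=1/C$ gives the lower bounds of Table 1.

To prove Theorem 1, we first show that a pointer problem needs many rounds of communication. We then encode this problem in a decision tree.

### 5.1 A pointer problem

Write $[m]=\{0,\dots,m-1\}$. An *instance of height $k$*, with parameters $m$ and $t$, is a complete $m$-ary tree of height $k$ carrying the following *symbols*:

- at each internal vertex $v$, a table $y_v:[t]\to[m]$ and a key $x_v\in[t]$;
- at each leaf, a bit.

The *pointer* of $v$ is $y_v(x_v)$, and it designates one of the children $v_0,\dots,v_{m-1}$. The *answer* is the bit reached by following pointers from the root. The symbols are ordered recursively: first $y_v$, then $x_v$, then the sub-instances at $v_{m-1},\dots,v_0$. Each table thus comes before its key.

In a *protocol*, each symbol is held by its own player, and a referee has no input. In round $i$ the referee sends $s_i$ bits to the first player, each player in turn sends $s_i$ bits to the next, and the last sends $s_i$ bits to the referee. All participants remember what they have received. After the last round the referee guesses the answer. The *cost* is $\sum_i s_i$.

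**Lemma 2.** *Let $j\ge1$, $M=m^j$ and $t=M^2$. On a uniformly random instance of height $\rho j$, every deterministic protocol with $\rho$ rounds and cost at most $s$ errs with probability at least $\frac12-\rho\sqrt{2s/M}$.*

*Proof.* For $\rho=0$ the error is $1/2$. For $\rho\ge1$, we remove one round and $j$ levels, without increasing the cost, and increase the error by at most $\sqrt{2s/M}$.

Call a vertex *upper* if its depth is less than $j$. There are fewer than $M$ upper vertices. We use the following notation:

- $Z_1,\dots,Z_M$ are the sub-instances rooted at depth $j$, in reading order;
- $Z_J$ is the one reached by the pointers;
- $\Pi_i$ consists of all symbols before $Z_i$;
- $\sigma_i$ is the first-round message entering $Z_i$;
- $\omega$ is the first-round message reaching the referee.

Both $\sigma_i$ and the event $J=i$ are determined by $\Pi_i$.

*Step 1: the first round reveals little about $J$.* Let $W$ consist of all first-round messages and all symbols except the upper tables. For an upper vertex $v$, let $\alpha_v$ and $\tau_v$ be the first-round messages received and sent by the holder of $y_v$.

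Fixing $W$ constrains each upper table separately: $y_v$ must turn $\alpha_v$ into $\tau_v$. Given $W$, these tables are therefore independent, each uniform subject to its constraint. Since $y_v$ is independent of $\alpha_v$, this is also the law of $y_v$ given $(\alpha_v,\tau_v)$. The key $x_v$ comes later, so it is independent of $(y_v,\alpha_v,\tau_v)$. Writing $H$ for entropy, we get
$$H\big(y_v(x_v)\mid W\big)=\frac1t\sum_{x\in[t]}H\big(y_v(x)\mid\alpha_v,\tau_v\big)\ge\frac1tH(y_v\mid\alpha_v,\tau_v)\ge\log m-\frac st.$$

Given $W$, the vector of upper pointers thus has expected Kullback–Leibler divergence at most $Ms/t=s/M$ from uniform. Uniform pointers would make $J$ uniform, and each $\sigma_i$ is part of $W$. Let $J'$ be uniform on $\{1,\dots,M\}$ and independent of the instance. Pinsker's and Jensen's inequalities bound the total variation distance:
$$\mathrm{TV}\big((J,\sigma_1,\dots,\sigma_M),\ (J',\sigma_1,\dots,\sigma_M)\big)\le\sqrt{s/(2M)}.\tag{2}$$

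*Step 2: the referee learns little about $Z_J$.* Given $\Pi_i$, the law of $(Z_i,\omega)$ depends only on $\sigma_i$. Let $\xi_i(\sigma_i)\in[0,1]$ be the total variation distance between this law and the product of its marginals. The chain rule for mutual information gives
$$\sum_{i=1}^M I(Z_i;\omega\mid\Pi_i)\le H(\omega)\le s.$$
Hence $\mathbb E\,\xi_{J'}(\sigma_{J'})\le\sqrt{s/(2M)}$, again by Pinsker and Jensen. By (2), $\mathbb E\,\xi_J(\sigma_J)\le\sqrt{2s/M}$.

Let $\Theta=(J,\Pi_J,\omega)$. Conditioning on $(J,\Pi_J)=(i,\pi)$ is the same as conditioning on $\Pi_i=\pi$, which leaves $Z_i$ and all later symbols uniform. Therefore
$$\mathbb E\ \mathrm{TV}\big(\mathrm{law}(Z_J\mid\Theta),\ \text{uniform}\big)=\mathbb E\,\xi_J(\sigma_J)\le\sqrt{2s/M}.\tag{3}$$

*Step 3: removing a round.* For each value $(i,\pi,\omega)$ of $\Theta$, we define a protocol for an instance $Z$ of height $(\rho-1)j$. If $\rho=1$, the referee simply outputs the guess dictated by $\omega$.

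Otherwise, the players act as the old players of $Z_i$, and the referee simulates everyone else. The messages entering $Z_i$ in the first two old rounds depend only on $\pi$ and $\omega$. The players can therefore run these two rounds together, with messages of $s_1+s_2$ bits.

The referee then knows the old first-round message leaving $Z$. It draws the symbols after $Z_i$ uniformly among those that turn this message into $\omega$, or arbitrarily if there are none. It completes the second old round, and the remaining rounds are simulated one for one.

Suppose $Z$ has the law of $Z_J$ given $\Theta=(i,\pi,\omega)$. Then the simulated instance has the correct conditional law, and its answer is that of $Z$. So the new protocol errs with the old conditional error probability. Replacing the law of $Z$ by the uniform law adds at most their total variation distance. By (3), some value of $\Theta$ gives an error at most the old error plus $\sqrt{2s/M}$. Finally, we fix the referee's random choices by averaging. ∎

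### 5.2 Encoding the pointers in a decision tree

We describe trees by *expressions* in a variable $\lambda$. An expression is a binary formula with operations $\max$ and $+$, whose leaves are affine functions $a+b\lambda$.

Each leaf has a positive integer *mass*. The mass of a sum is the sum of the masses of its arguments. The two arguments of a $\max$ must have equal mass, which is also the mass of the $\max$.

Let $E$ be an expression of mass $B$ whose leaves all satisfy
$$|a|,\ |b|\le\eta/B,\tag{4}$$
with $\eta$ from Lemma 1. We turn $E$ into a decision tree as follows:

- a $\max$ becomes a decision node;
- a sum becomes a chance node, with probabilities proportional to the masses of its arguments;
- a leaf $a+b\lambda$ of mass $\mu$ becomes the lottery $L(Ba/\mu,Bb/\mu)$, drawn with two chance nodes.

A sub-expression of mass $\mu$ has path probability $\mu/B$. A deterministic strategy $\delta$ reaches leaves of $E$ of total mass $B$. Let $a_\delta+b_\delta\lambda$ be the sum of these leaves. Since $L$ is affine,
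$$p_\delta=L(a_\delta,b_\delta),\qquad |a_\delta|,|b_\delta|\le\eta,\qquad E(\lambda)=\max_\delta\,(a_\delta+b_\delta\lambda).$$

Thus $E$ is $\frac12$-Lipschitz, and so is every sub-expression, for the same reason. The unique fixed point of $E$ is $\max_\delta a_\delta/(1-b_\delta)$. By (1), strategies are ranked by the value $a_\delta/(1-b_\delta)$, so *the fixed point of $E$ is the optimal value of the tree*.

We now build an expression whose fixed point follows the pointers of an instance of height $k$. The children of a vertex will be alternatives under decision nodes, so they do not have to share probability mass. This allows the scale to shrink by the same factor at every level. Put
$$B=km+1,\qquad \theta=\frac{\eta}{mB},\qquad \ell_k=\theta,\qquad \ell_{h-1}=\frac{\theta\,\ell_h}{8mt^2}.$$
Each vertex $v$ of height $h$ receives a *window* $[z_v,z_v+\ell_h)$ and an expression $E_v$ of mass $hm+1$. The root has $z_v=0$.

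For a leaf $v$ with bit $\beta$, let $E_v$ be the constant $\beta\ell_0/2$, with mass 1.

For $v$ of height $h\ge1$, write $z=z_v$ and $\ell=\ell_h$. Define, for $x\in[t]$ and $i\in[m]$,
$$\gamma=\frac{\theta\ell}{4t^2}=2m\ell_{h-1},\qquad c_x=z+\frac{x\ell}{t},\qquad z_{v_i}=c_{x_v}+i\,\ell_{h-1},$$
$$g_x(\lambda)=\frac{\theta}{2\ell}\Big((\lambda-z)^2-(\lambda-c_x)^2\Big)=\frac{\theta x}{t}\Big(\lambda-\frac{z+c_x}{2}\Big).$$
The lines $g_x$ are tangents of a parabola. The windows of $v_0,\dots,v_{m-1}$ partition $[c_{x_v},c_{x_v}+\gamma/2)$ from left to right, and this interval lies in the window of $v$. Set
$$T_i=\max_{x\in[t]}\big(g_x-\gamma\,\mathbf 1[y_v(x)<i]\big)\qquad(1\le i<m),$$
$$A_i=\big(z_{v_i}-z-i\,g_{x_v}\big)+E_{v_i}\qquad(0\le i<m).$$
Here $T_i$ is a balanced tree of $\max$ operations over $t$ leaves of mass 1. The first summand of $A_i$ is a single leaf of mass $m-i$. Finally, let
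$$U_{m-1}=A_{m-1},\qquad U_{i-1}=\max\big(T_i+U_i,\ A_{i-1}\big),\qquad E_v=U_0.$$

Both $U_i$ and $A_i$ have mass $hm+1-i$, so the masses are consistent. All windows lie in $[0,\theta]$. Hence $g_x$ has slope in $[0,\theta]$, $|g_x(0)|\le\theta^2$, and $\gamma\le\theta^2$. Every leaf therefore has coefficients of absolute value at most $m\theta=\eta/B$, which is (4).

**Lemma 3.** *Let $v^*$ be the leaf reached by following pointers from $v$, and let $\beta$ be its bit. The fixed point of $F_v=z_v+E_v$ is $\lambda_v=z_{v^*}+\beta\ell_0/2$.*

*Proof.* We use induction on the height. The claim is clear for leaves. Note that $\lambda_v$ always lies in the window of $v$.

Let $v$ be internal, with key $x=x_v$ and pointer $y=y_v(x)$. Take $\lambda\in[c_x,c_x+\gamma/2)$. Then $|\lambda-c_x|\le\ell/(4t)$, and $|\lambda-c_{x'}|\ge3\ell/(4t)$ for $x'\ne x$. Hence
$$g_x(\lambda)-g_{x'}(\lambda)\ge\frac{\theta}{2\ell}\cdot\frac{(9-1)\ell^2}{16t^2}=\gamma.$$
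So the maximum in $T_i(\lambda)$ is attained at $x$, and $T_i(\lambda)=g_x(\lambda)-\gamma\mathbf 1[y<i]$.

Unfolding the definition gives $E_v=\max_{i\in[m]}(T_1+\dots+T_i+A_i)$. The $i$ copies of $g_x$ cancel, and
$$F_v(\lambda)=\max_{i\in[m]}\Big(F_{v_i}(\lambda)-\gamma\max(0,i-y)\Big).$$

Evaluate this at $\lambda=\lambda_{v_y}$, using that each $F_{v_i}$ is $\frac12$-Lipschitz with fixed point $\lambda_{v_i}$.

- The term $i=y$ equals $\lambda$.
- For $i<y$ we have $\lambda_{v_i}<\lambda$, so $F_{v_i}(\lambda)\le\lambda_{v_i}+\frac12(\lambda-\lambda_{v_i})<\lambda$.
- For $i>y$ we have $0<\lambda_{v_i}-\lambda<\gamma/2$, so $F_{v_i}(\lambda)<\lambda+3\gamma/4$. At least $\gamma$ is subtracted, so the term is less than $\lambda$.

Thus $F_v(\lambda_{v_y})=\lambda_{v_y}$, as required. ∎

### 5.3 Proof of Theorem 1

Take $j=\lceil6\log S/\log m\rceil$, so that $M=m^j$ lies in $[S^6,S^7]$. Let $t=M^2$ and $k=2rj=O(k_0)$.

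**The tree.** Given an instance of height $k$, create a root decision node with two successors. The left one is the tree of Section 5.2 for this instance. The right one is the tree for the same instance with all leaf bits complemented.

By Lemma 3, the optimal values of the two sides differ by $\ell_0/2$, and the left side is better exactly when the answer is 1. Let $\delta^*$ be an optimal deterministic strategy. By (1), every deterministic $\delta$ satisfies
$$\varphi(p_{\delta^*},p_\delta)=(1-b_{\delta^*})(1-b_\delta)\Big(\frac{a_{\delta^*}}{1-b_{\delta^*}}-\frac{a_\delta}{1-b_\delta}\Big)\ge0.$$
This quantity is at least $\ell_0/8$ if $\delta$ chooses the worse side. A randomized strategy that chooses the worse side with probability at least $1/2$ therefore has regret at least $\ell_0/16$.

Put $\varepsilon=\ell_0/64$. Round each three-outcome lottery in the tree to positive multiples of $1/Q_1$. For a suitable integer $Q_1=O(1/\ell_0)$, this changes every $\varphi(p_{\delta'},p_\delta)$ by at most $\varepsilon$. In the rounded tree, $\delta^*$ is $\varepsilon$-optimal, and every $\varepsilon$-optimal strategy chooses the better side with probability greater than $1/2$. Its first move thus reveals the answer.

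The tree has $O(m^kt)=S^{O(r)}$ nodes and depth $O(mk+\log t)=O(mk_0)$. Since $k,m,t\le S^{O(1)}$, both $1/\varepsilon$ and the denominator $BQ_1$ are at most $S^{O(k_0)}$.

**The simulation.** In preorder, and leaving operation nodes aside, $E_v$ is listed as
$$T_1,\dots,T_{m-1},\ A_{m-1},\dots,A_0.$$
The $T_i$ depend only on $y_v$ and on the keys of the proper ancestors of $v$. In particular, they do not depend on $x_v$. The first summand of $A_i$ depends only on the keys of the proper ancestors of $v_i$. The operation nodes and their probabilities do not depend on the instance.

The description of either side therefore splits into consecutive blocks, one for each symbol, in the order of Section 5.1. The block of a key is empty, and the first summand of $A_i$ goes into the first block of $v_i$. Each player can produce its block from its own symbol and the keys of the proper ancestors of its vertex.

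Suppose an algorithm with $r$ passes and memory $S$ reaches accuracy $\varepsilon$. The players run it on their blocks. They forward its memory, together with the most recent key at each of the $k$ levels, which supplies the ancestors' keys. One pass takes two rounds, one for each side of the root. Fixing the random bits gives a deterministic protocol with $2r$ rounds, error at most $1/3$, and cost
$$s=2r\big(S+k\lceil\log t\rceil\big)=O(S^2\log^2S).$$
By Lemma 2, its error is at least
$$\tfrac12-2r\sqrt{2s/M}=\tfrac12-O\Big(\frac{\log S}{S}\Big).$$
This exceeds $1/3$ for $S\ge S_0$, a contradiction. ∎

## 6 MATCHING UPPER BOUNDS

In this section $\varphi$ is rational. For WEU we assume that $u$ and $w$ are rational, and scale them to be integers on $\mathcal X$. Let $w_{\min},w_{\max}$ be the extreme values of $w$, let $\kappa=w_{\max}/w_{\min}$, and put
$$f(\lambda)=\max_\delta\big(u(p_\delta)-\lambda w(p_\delta)\big).$$
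The function $f$ is convex and decreasing. Its root $\lambda^*$ is the optimal value, and rolling back with $u-\lambda^*w$ gives an optimal deterministic strategy.

### 6.1 Dinkelbach's method

The method starts from the value $\lambda_0$ of any deterministic strategy. At step $i$ it rolls back with $u-\lambda_iw$ and obtains a strategy with expectations $u_i,w_i$. It stops if $f_i=f(\lambda_i)$ is zero, and otherwise sets $\lambda_{i+1}=u_i/w_i$.

**Proposition 1.** *For a fixed rational WEU function, Dinkelbach's method solves every tree of $\mathcal T(n,d)$ exactly, in $O(\log n/\log\log n)$ passes and with $O(d\log n)$ bits.*

*Proof.* Suppose $f_0,\dots,f_q>0$ with $q\ge1$. Since $\lambda_{i+1}-\lambda_i=f_i/w_i$, we have Radzik's inequality
$$f_i\ge u_{i+1}-\lambda_iw_{i+1}=f_{i+1}+f_i\,w_{i+1}/w_i.$$
Thus $f_{i+1}/f_i\le1-w_{i+1}/w_i\le\ln(w_i/w_{i+1})$. These $q$ ratios sum to at most $\ln\kappa$, so the inequality of arithmetic and geometric means gives $f_q\le f_0\,((\ln\kappa)/q)^q$.

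On the other hand, $f_0=O(1)$, and in a tree of denominator $Q\le n$,
$$f_q=\frac{u_qw_{q-1}-u_{q-1}w_q}{w_{q-1}}\ge\frac1{Q^2w_{\max}}.$$
Hence $q=O(\log n/\log\log n)$. Each $\lambda_i$ has $O(\log n)$ bits. ∎

On $\mathcal T(n,\log^2n)$ the method uses $O(\log^3n)$ bits. Unless the model is EU, Corollary 1 shows that no algorithm with polylogarithmic memory improves on its worst-case number of passes by more than a constant factor.

### 6.2 Arbitrary SSB functions

For problem (R) we use a cutting-plane method that makes many cuts in each pass. The final mixture is an accuracy certificate in the sense of Nemirovski, Onn and Rothblum (2010).

**Theorem 2.** *For each rational SSB function on a finite outcome set, there is a constant $C$ with the following property. If $(d\log n)^C\le S\le n$, a deterministic algorithm with memory $S$ finds a $1/n$-optimal randomized strategy on $\mathcal T(n,d)$ in $O(\log n/\log S)$ passes.*

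*Proof.* Scale $\varphi$ so that $|\varphi|\le1$ on $\mathcal X^2$, and let $\varepsilon=\Theta(1/n)$ be the scaled target accuracy. Let $\Lambda$ be the simplex of all lotteries, of constant dimension $\nu$.

For $p\in\Lambda$, a *query* at $p$ rolls the tree back with utility $\varphi(\cdot,p)$. It returns a feasible lottery $q(p)$ maximizing $\varphi(\cdot,p)$. Define
$$G_p(z)=\varphi\big(q(p)-p,\ z-p\big).$$
This affine function vanishes at $p$ and is 2-Lipschitz for the $\ell_1$ norm. For every feasible lottery $z$,
$$G_p(z)=\varphi(q(p),z)-\big[\varphi(q(p),p)-\varphi(z,p)\big]\le\varphi(q(p),z).\tag{5}$$

We maintain the set $R$ of queried points and the polytope
$$K=\{z\in\Lambda:\ G_p(z)\le-\varepsilon/2\text{ for all }p\in R\}.$$
Let $N$ be a large integer. While $\operatorname{vol}K\ge(\varepsilon/8)^\nu\operatorname{vol}\Lambda$, we make the following pass.

Choose a simplex of largest volume spanned by vertices of $K$. Take affine coordinates in which its vertices are $0$ and the unit vectors. In these coordinates $\operatorname{vol}K\ge1/\nu!$, and maximality gives $K\subseteq[-1,1]^\nu$. Round each point of $K\cap N^{-1}\mathbb Z^\nu$ to a lottery with $O(\log n)$-bit entries, at distance less than $\varepsilon/4$ in the original $\ell_1$ norm. Query all these lotteries in parallel.

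A grid point $z$ rounded to $p$ has $G_p(z)>-\varepsilon/2$. So the new polytope contains no grid point, and its inradius is $O(1/N)$. Its surface area is at most that of the cube, so its volume is $O(1/N)$. Each pass therefore multiplies the volume by $O(1/N)$, and the loop ends after $O(1+\log n/\log N)$ passes.

At the end, no $z\in\Lambda$ has $G_p(z)\le-\varepsilon$ for all $p\in R$, since $K$ would then contain $z+\frac\varepsilon8(\Lambda-z)$. By the minimax theorem, some probability vector $(\mu_p)_{p\in R}$ satisfies $\sum_p\mu_pG_p\ge-\varepsilon$ on $\Lambda$. A linear program finds it. By (5), the mixture $\bar q=\sum_p\mu_pq(p)$ has $\varphi(\bar q,z)\ge-\varepsilon$ for every feasible $z$. It is therefore $\varepsilon$-optimal.

There are at most $(2N+1)^\nu$ queries per pass. All computations fit in $(Nd\log n)^{O(1)}$ bits, so for large $C$ we can take $N=S^{\Omega(1)}$. ∎

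### 6.3 Trees without nested decisions

Call a binary tree *one-stage* if no path from the root contains two decision nodes. Such trees cannot yield our lower bound for WEU.

**Proposition 2.** *For a fixed rational WEU function, the optimal value of a one-stage tree in $\mathcal T(n,d)$ can be computed exactly in $O(\sqrt{\log n/\log\log n})$ passes, with $O((d+\log n)\log^2n)$ bits.*

*Proof.* A preliminary pass finds the least denominator $Q$. In a one-stage tree, $f$ is an affine function plus $\sum_j c_j\max(0,\lambda-\beta_j)$, with at most one term per decision node. The weights $c_j$ are positive multiples of $1/Q$, with sum at most $w_{\max}$. Each pair $(c_j,\beta_j)$ is known once the corresponding subtree has been read.

Let $N=\lceil\log n\rceil$. We maintain $\lambda_i\le\lambda^*<\lambda_i'$ such that the breakpoints $\beta_j$ in $(\lambda_i,\lambda_i')$ have total weight at most $w_{\max}N^{-i}$. The initial interval has constant length. Each phase takes two passes.

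The first pass uses the quantile summary of Greenwald and Khanna (2001). On a stream of $n^{O(1)}$ items, it stores $O(N\log n)$ items and counters. It yields $O(N)$ cut points such that each open gap contains at most a $1/N$ fraction of the stream. We feed it $Qc_j$ copies of each $\beta_j\in(\lambda_i,\lambda_i')$.

The second pass evaluates $f$ and its right slope at $\lambda_i$ and at the cut points. It finds either $\lambda^*$ or a gap $(\alpha,\alpha')$ containing it. In the latter case, let $-\bar w$ be the right slope at $\alpha$, and set
$$\lambda_{i+1}=\alpha+f(\alpha)/\bar w,\qquad\lambda_{i+1}'=\alpha'.$$
Then $\lambda_{i+1}$ is the value of a deterministic strategy, so the invariant is preserved. The slope of $f$ varies by at most $w_{\max}N^{-(i+1)}$ on the gap. Since $f(\lambda^*)=0$,
$$\bar w(\lambda^*-\lambda_{i+1})=\bar w(\lambda^*-\alpha)-f(\alpha)\le w_{\max}N^{-(i+1)}(\lambda^*-\lambda_i).$$

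After $i$ phases the error is therefore $O(\kappa^iN^{-i(i+1)/2})$. Distinct values of deterministic strategies differ by at least $(Qw_{\max})^{-2}$. So $O(\sqrt{\log n/\log N})$ phases suffice. ∎

## 7 CONCLUSION

With polylogarithmic memory, EU is the only SSB model that can be solved to accuracy $1/n$ on $\mathcal T(n,\log^2n)$ in $o(\log n/\log\log n)$ passes. For every other rational SSB function on finitely many outcomes, $\Theta(\log n/\log\log n)$ passes are necessary and sufficient to find a randomized strategy of that accuracy. For WEU, Dinkelbach's method, as adapted by Gilbert and Spanjaard, already achieves this bound.

The lower bound concerns depth-first access to the tree and does not bound running time under random access. One gap remains: on trees of depth at most $\log n$, our upper and lower bounds differ by a factor of $\log\log n$.
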